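# Dictionary Insensitive Recovery of Random Complex Signals at Linear Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a randomized greedy algorithm for sparse recovery whose guarantee involves no property of the matrix and no property of the support. The nonzero coefficients are assumed to be independent complex random variables, such as circular Gaussians of unknown variances, and the noise is independent of them. For an $s$-sparse signal and $n$ atoms, the algorithm returns $k$ atoms whose residual is within a factor $1+3\epsilon$ of the noise, except with probability $O(sn^3/(\epsilon k)^4)$. Hence, for every dictionary, $\delta n$ noiseless Gaussian measurements recover such a signal with $c\delta^4n$ atoms exactly, with probability 0.99. We also show that a constant number of noiseless snapshots, with a common support and standard Gaussian coefficients, suffices at every point of the phase diagram with fewer nonzeros than measurements. Conditioning affects only the running time, through its logarithm. The case of a single real snapshot remains open.**

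## I. Introduction

In sparse recovery one observes

$$y=Ax^\star+e, \tag{1}$$

where $A\in\mathbb C^{m\times n}$ has columns (atoms) $a_j$, the vector $x^\star$ is supported on a set $S$ of size $s$, and $e$ is noise. Often $A=PD$, with $P$ a random acquisition matrix and $D$ a dictionary, and the goal is the signal $Dx^\star$. Algorithms are compared on the phase diagram, whose coordinates are $\delta=m/n$ and $\rho=s/m$.

Cleju and Ciocoiu [1] sought an algorithm whose phase diagram survives an ill-conditioned dictionary. Their guarantee for Iterative Affine Projection (IAP) depends only on the null space of $A$, so it ignores the singular values of $A$. It still requires a restricted isometry condition, and a change of $D$ generally changes the null space of $PD$. Indeed, their experiments show recovery becoming much harder for a learned dictionary. This raises the question studied here: is there a region of the phase diagram in which one efficient algorithm works for *every* dictionary?

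For worst-case signals, sparse approximation is NP-hard [2]. Under a small-set expansion hypothesis, the number of atoms returned must grow almost linearly with the restricted condition number [3]. Classical results for random signals need incoherence [4], [5], and preconditioning results need structure in the dictionary [6]. Lattice methods need very small noise [7].

The closest general result is due to Chandrasekaran, Meka and Stavropoulos [8]. They allow any matrix and any coefficients on a uniformly random support, and reach small prediction error with order $s^4$ measurements, up to logarithms. This gives no compression when $s$ is proportional to $n$. With several measurement vectors (snapshots), MUSIC works for any matrix in general position, but needs $s$ snapshots [9], [10]. Average-case guarantees with fewer snapshots assume incoherence or restricted isometry [11].

We let the matrix and the support be arbitrary, and take the coefficient values to be random. Specifically,

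$$x_i^\star=\mu_i+\sigma_i\xi_i\quad(i\in S), \tag{2}$$

where $\sigma_i>0$ and the $\xi_i$ are independent and uniform on the unit disc of $\mathbb C$. The data $(A,S,e,\mu,\sigma)$ are either fixed, or random and independent of $\xi$. The algorithm sees only $A$ and $y$. Define the effective sparsity

$$s_*=\mathbb E\sum_{i\in S}\left(1+|\mu_i|/\sigma_i\right).$$

A circular Gaussian is a mixture of uniform laws on centered discs. So (2) includes independent circular Gaussians with arbitrary variances, and then $s_*=s$. It also includes perturbations of a fixed sparse vector on its support. Two independent real Gaussian snapshots with the same law give one complex snapshot, as its real and imaginary parts.

We obtain two results, both valid for every dictionary.

(i) One noiseless snapshot with $s_*=s$ is recovered with probability at least $1-C\rho/\delta^3$, and recovery is stable under noise in a slightly smaller region (Theorem III.1 and Corollary IV.1).

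(ii) With standard Gaussian coefficients and no noise, a number of snapshots independent of $n$ suffices at each point $(\delta,\rho)\in(0,1)^2$ (Theorem IV.2 and Corollary IV.4).

Several ingredients are borrowed. We use a regularized form of Forster's scaling [12], [13], thresholding in stages [14], determinantal column sampling [15], and covariance fitting [16]. The idea of controlling adaptivity through likelihood ratios comes from adaptive data analysis and differential privacy [17], [18]. The new element is a rule that tends to select any atom which influences the algorithm's decisions, together with its analysis.

Throughout, $C$ and $c$ are positive absolute constants, and $A_J$ is the submatrix with columns in $J$. Let $\kappa$ be the largest column norm of $A\ne0$, divided by the smallest nonzero distance from a column to the span of a set of columns. Running times count exact arithmetic operations, comparisons, square roots and uniform random draws.

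## II. The Randomized Affine Projection Algorithm

The algorithm grows a set $T$ of selected atoms. Like IAP, it whitens the system before thresholding. Unlike IAP, it reweights the atoms after each selection so that they all have about the same leverage.

Fix $\tau\in(0,1/20]$. Given $T$, let $F$ minimize $\operatorname{rank}A_F-2\tau|F|$ over all $F\supseteq T$. This is a submodular minimization, which takes polynomial time [19]. Let $\Pi$ project on $(\operatorname{span}A_F)^\perp$, and put $\tilde a_j=\Pi a_j$. For positive weights $v_j$, $j\notin F$, define

$$H=I+\sum_{j\notin F}v_j\tilde a_j\tilde a_j^*,\qquad M=\Pi H^{-1}\Pi,\qquad \ell_j=v_ja_j^*Ma_j .$$

**Lemma II.1.** *We have $\operatorname{rank}A_F\le|T|+2\tau n$. Weights with $\tau\le\ell_j\le2\tau$ for all $j\notin F$ can be computed in time polynomial in $m,n,1/\tau,\log\kappa$.*

*Proof.* Comparing $F$ with $T$ gives the rank bound. Comparing $F$ with $F\cup X$ shows that the vectors $\tilde a_j$, $j\in X$, have rank at least $2\tau|X|$ for every $X$ disjoint from $F$.

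Start from $v_j=\tau/\max_l\|a_l\|_2^2$, so that all $\ell_j\le\tau$. While some $\ell_j<\tau$, double $v_j$. This replaces $\ell_j$ by $2\ell_j/(1+\ell_j)<2\tau$ and increases no other leverage. It multiplies $\det H$ by $1+\ell_j\le e^\tau$. After $N$ doublings, therefore, $\det H\le e^{\tau(n+N)}$.

Choose a basis among the $\tilde a_j$ greedily, in decreasing order of $v_j$. By the rank inequality, its members received at least $2\tau N$ doublings. The Cauchy–Binet formula then gives $\det H\ge2^{2\tau N}(\tau/\kappa^2)^n$. Since $2\ln2>1$, we get $N=O((n/\tau)\log(\kappa/\tau))$. □

We break all ties in a fixed way, so $F$ and $M$ depend only on $A$, $T$ and $\tau$. Write $\|u\|_M^2=u^*Mu\le\|u\|_2^2$. For $j,l\notin F$ put

$$b_j=\|a_j\|_M,\qquad c_j=\frac{a_j^*My}{b_j},\qquad G_{jl}=\frac{a_j^*Ma_l}{b_jb_l}.$$

The $c_j$ are rescaled entries of the minimizer of $\|y-Ax\|_2^2+\sum_{j\notin F}|x_j|^2/v_j$, which is a weighted and regularized affine projection. The unit vectors $\phi_j=M^{1/2}a_j/b_j$ satisfy $\sum_j\ell_j\phi_j\phi_j^*=\Pi-M\preceq I$. Hence

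$$\sum_j|c_j|^2\le\frac{\|y\|_M^2}{\tau},\qquad \sum_j|G_{jl}|^2\le\frac1\tau. \tag{3}$$

Let $p=0$ on $[0,1]$, let $p=1$ on $[2,\infty)$, and in between let

$$p(u)=\frac{(u-1)^4}{(u-1)^4+(2-u)^4}.$$

Both $p^{1/4}$ and $(1-p)^{1/4}$ are Lipschitz. An iteration with threshold $\lambda$ has two steps, in which all coin tosses are independent.

1. **Flagging.** Each $j\notin F$ is flagged with probability $p(|c_j|/\lambda)$.

2. **Capture.** Each flagged $j$ captures each $l\notin F$ with probability
$$\pi_{jl}=\min\{1,\;K|G_{jl}|^2/\tau\},$$
where $K$ is a large absolute constant. All captured atoms join $T$. In particular, a flagged atom captures itself.

The second step is what controls adaptivity. If the coefficient of atom $l$ has a noticeable effect on the flags, then $l$ is likely to be captured. The coefficients of the uncaptured atoms therefore keep much of their randomness.

**Algorithm 1** Randomized Affine Projection (RAP)

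**Input:** $A$, $y$, an integer budget $1\le k\le n$, an accuracy $0<\epsilon\le1$

1. Set $\tau\leftarrow\epsilon k/(20n)$ and $T\leftarrow\emptyset$.
2. **While** $|T|\le k/2$:
   - Compute and record $F$, $v$, $M$. Leave the loop if no $c_j$ is nonzero.
   - Draw $\lambda$ with $\lambda^2$ uniform on $[0,\max_j|c_j|^2]$.
   - Perform the flagging and capture steps.
3. Take the recorded $(F,v,M)$ with the smallest $\|y\|_M$.
4. Draw $J\subseteq\{1,\dots,n\}\setminus F$ with probability proportional to $\det(\tilde A_J^*\tilde A_J)\prod_{j\in J}v_j$. Repeat until $|J|\le8\tau n/\epsilon$ and $\operatorname{dist}(y,\operatorname{span}A_{F\cup J})\le(1+\epsilon)\|y\|_M$.
5. Return the least-squares fit $\hat x$ on a basis of the columns of $A_{F\cup J}$.

The law in step 4 is determinantal and can be sampled in polynomial time [20]. Expanding $\det H$ and $\det(H+\Pi yy^*\Pi)=(1+\|y\|_M^2)\det H$ by Cauchy–Binet gives the known identities [15]

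$$\mathbb E|J|=\sum_j\ell_j\le2\tau n,\qquad \mathbb E\operatorname{dist}(y,\operatorname{span}A_{F\cup J})^2=\|y\|_M^2.$$

By Markov's inequality, a draw is accepted with probability at least $1-(1+\epsilon)^{-2}-\epsilon/4\ge\epsilon/2$. Each iteration of step 2 enlarges $T$ with probability at least $1/4$. The expected running time is thus polynomial in $m,n,1/\epsilon,\log\kappa$. The output has at most $k/2+2\tau n+8\tau n/\epsilon\le k$ nonzero entries.

## III. Theoretical Guarantee for Every Matrix

**Theorem III.1.** *Let $y$ be given by (1) and (2), with $(A,S,e,\mu,\sigma)$ independent of $\xi$. Then RAP returns a $k$-sparse vector $\hat x$ such that*

$$\|y-A\hat x\|_2\le(1+3\epsilon)\|e\|_2,$$

*except with probability at most $Cs_*n^3/(\epsilon k)^4$.*

The proof charges the growth of $T$ to the true atoms that are still uncaptured. We show that atom $i$ pays $O(1+|\mu_i|/\sigma_i)$ units in total, however the weights evolve.

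Condition on $(A,S,e,\mu,\sigma)$. Choose $\Lambda$ larger than every $|c_j|$ and every $2\sigma_ib_i$, over all sets $T$ and all values of $\xi$. The *slowed chain* performs the iteration of step 2 forever, with $\lambda^2$ uniform on $[0,\Lambda^2]$. An iteration with $\lambda\ge\max_j|c_j|$ does nothing. So, until RAP stops, the distinct sets $T$ have the same law in RAP and in the slowed chain. The advantage of the slowed chain is that the law of $\lambda$ does not depend on $\xi$.

We first compare a single flag with a fixed reference coin.

**Lemma III.2.** *Let $u_0\ge0$ and $0<\eta,\pi\le1$. There is $q\in(0,1)$ such that, for every $u\ge0$ with $|u-u_0|\le\eta$,*

$$\frac{(1-p(u))^3}{(1-q)^2}+\frac{p(u)^3(1-\pi)^3}{q^2}\le1+\frac{C\eta^4}{\pi}. \tag{4}$$

*Proof.* Put $q=(p(u_0)+\eta^4)/(1+2\eta^4)$ and write $p=p(u)$. The two Lipschitz properties give

$$p\le Cq,\qquad1-p\le C(1-q),\qquad q\le C(p+\eta^4),$$

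$$|p-q|\le C\eta\min(q,1-q)^{3/4}.$$

Let $L\le C$ be the likelihood ratio of a $p$-coin to a $q$-coin. Then

$$\mathbb E_qL^3=1+\mathbb E_q(L-1)^2(L+2)\le1+\frac{C(p-q)^2}{q(1-q)}\le1+C\eta^2\sqrt p+C\eta^4.$$

The left side of (4) is at most $\mathbb E_qL^3-\pi p^3/q^2$. This proves (4) if $p\le\eta^4$. Otherwise $q\le Cp$, and we use $C\eta^2\sqrt p-c\pi p\le C'\eta^4/\pi$. □

Now fix $i\in S$ and all coefficients except $t=x_i^\star$, which ranges over a closed disc $\Omega_0$ of radius $\sigma_i$. Set $b_i=c_i=0$ when $i\in F$. Let $W_N(T,t)$ be the expected sum of $b_i|c_i|/\Lambda^2$ over the first $N$ states of the slowed chain started at $T$. Note that $W_N(T,t)=0$ if $i\in T$.

**Lemma III.3.** *For all $N$, all $T$ and every compact $\Omega\subseteq\Omega_0$,*

$$\|W_N(T,\cdot)\|_{L^{3/2}(\Omega)}\le300\,(\operatorname{diam}\Omega)^{1/3},$$

*where the norm is taken with respect to area.*

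*Proof.* We use induction on $N$, the case $N=0$ being trivial. If $T'$ is the next state, then

$$W_{N+1}(T,t)=b_i|c_i|/\Lambda^2+\mathbb E_tW_N(T',t). \tag{5}$$

If $i\in F$, the first term vanishes and the law of $T'$ does not depend on $t$. The claim then follows from Minkowski's inequality.

Suppose $i\notin F$, and write $b=b_i$. There is a point $t_T\in\mathbb C$ such that

$$c_i(t)=b(t-t_T),\qquad c_j(t)-c_j(t')=G_{ji}\,b\,(t-t').$$

We may assume $d=\operatorname{diam}\Omega>0$. Let $t_0$ be a point of $\Omega$ nearest to $t_T$, and put

$$z=\frac{|t_0-t_T|}{d},\qquad\beta=\frac{b^2d^2}{\Lambda^2},\qquad g=\beta\max\left\{\frac1{80},\frac{z^2}4\right\}.$$

*The immediate cost.* On $\Omega$, the first term of (5) is at most $\beta(1+z)/d\le100g/d$. The area of $\Omega$ is at most $d^2$. So this term has $L^{3/2}(\Omega)$ norm at most $100gd^{1/3}$.

*Shrinking of the set.* Given $\lambda$, atom $i$ is certainly captured unless $t$ lies in

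$$\Omega_\lambda=\{t\in\Omega:|t-t_T|\le2\lambda/b\}.$$

This set has diameter at most $\min(d,4\lambda/b)$. The variable $u=\lambda/(bd)$ has density $2\beta u$ on an interval containing $[0,1]$, and

$$\int_0^{1/4}(1-\sqrt{4u})\,2u\,du=\frac1{80}.$$

Moreover, $\Omega_\lambda$ is empty with probability $\beta z^2/4$. Taking the better of these two bounds, with $\operatorname{diam}\emptyset=0$, we get

$$\mathbb E(\operatorname{diam}\Omega_\lambda)^{1/2}\le(1-g)\,d^{1/2}. \tag{6}$$

*A reference law independent of $t$.* If $\Omega_\lambda$ is nonempty, it contains $t_0$. For $t\in\Omega_\lambda$ we therefore have

$$\frac{|c_j(t)-c_j(t_0)|}{\lambda}\le\eta_j:=w|G_{ji}|,\qquad w=\min(bd/\lambda,4).$$

Assign a reference flag probability $q_j$ to each $j\notin F$ as follows.

- If $\pi_{ji}=1$, take $q_j=0$.
- If $\pi_{ji}=0$, take the actual flag probability, which does not depend on $t$.
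- Otherwise $\eta_j\le4/\sqrt K\le1$. Take $q_j$ from Lemma III.2, with $u_0=|c_j(t_0)|/\lambda$, $\eta=\eta_j$ and $\pi=\pi_{ji}$.

Let $Q$ be the law of an iteration that uses these flag probabilities and suppresses the capture of $i$. It does not depend on $t$.

Write $p_j=p(|c_j(t)|/\lambda)$. In the actual iteration, $j$ is unflagged with probability $1-p_j$. It is flagged without capturing $i$ with probability $p_j(1-\pi_{ji})$. Given the flags, the captures of the other atoms have the same law as under $Q$. Outcomes that capture $i$ contribute nothing to (5), so

$$\mathbb E_tW_N(T',t)=\mathbb E_Q\left[L_t\,\mathbf 1_{t\in\Omega_\lambda}W_N(T',t)\right].$$

Here $L_t$ is the product of $(1-p_j)/(1-q_j)$ over unflagged $j$ and of $p_j(1-\pi_{ji})/q_j$ over flagged $j$.

Given $\lambda$, these factors are independent under $Q$. In the first two cases above, their third moments are at most 1. In the third case, for $t\in\Omega_\lambda$, they obey (4). By (3), the sum over the third case satisfies

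$$\sum_j\frac{\eta_j^4}{\pi_{ji}}=\frac{\tau w^4}{K}\sum_j|G_{ji}|^2\le\frac{w^4}K.$$

We have $w\le4$ and

$$\mathbb Ew^4\le\beta\int_0^\infty\min(1/u,4)^4\,2u\,du=32\beta.$$

For a sufficiently large absolute constant $K$, it follows that

$$\mathbb E_Q\left[L_t^3\mathbf 1_{t\in\Omega_\lambda}\right]\le\mathbb Ee^{Cw^4/K}\le1+\beta/80\le1+g. \tag{7}$$

*Closing the induction.* Hölder's inequality and (7) give

$$\left(\mathbb E_tW_N(T',t)\right)^{3/2}\le(1+g)^{1/2}\,\mathbb E_Q\left[\mathbf 1_{t\in\Omega_\lambda}W_N(T',t)^{3/2}\right].$$

Since $Q$ does not depend on $t$, we can integrate over $t$ inside the expectation. Apply the induction hypothesis on $\Omega_\lambda$, and then (6). The second term of (5) has norm at most

$$300d^{1/3}(1+g)^{1/3}(1-g)^{2/3}\le300d^{1/3}(1-g/3).$$

Adding the immediate cost $100gd^{1/3}$ completes the induction. □

*Proof of Theorem III.1.* Apply Lemma III.3 with $\Omega=\Omega_0$. By Hölder's inequality, the mean of $W_N(\emptyset,\cdot)$ over $\Omega_0$ is at most $200/\sigma_i$. This holds for every $N$ and all values of the other coefficients. Summing over all iterations of the slowed chain, we obtain

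$$\mathbb E\sum_{\text{iterations}}\;\sum_{i\in S}\frac{|x_i^\star|\,b_i|c_i|}{\Lambda^2}\le200\sum_{i\in S}\left(1+\frac{|\mu_i|}{\sigma_i}\right). \tag{8}$$

Call $T$ *good* if $\|y\|_M\le(1+\epsilon)\|e\|_2$. Substituting (1) for one factor in $y^*My$ gives

$$\|y\|_M^2\le\sum_{i\in S}|x_i^\star|\,b_i|c_i|+\|e\|_2\|y\|_M.$$

So whenever $T$ is not good,

$$0<\|y\|_M^2\le\frac2\epsilon\sum_{i\in S}|x_i^\star|\,b_i|c_i|. \tag{9}$$

In particular some $c_i$ is nonzero, so $T$ eventually grows. The chain therefore reaches a first good set $T_{\rm good}$ almost surely.

In one iteration, $j$ is flagged with probability at most $|c_j|^2/\Lambda^2$. By (3), a flagged atom captures at most $K/\tau^2$ atoms on average. Using (3) again, the expected increase of $|T|$ is at most $K\|y\|_M^2/(\tau^3\Lambda^2)$. Sum this up to the first good set, apply (9) and (8), and remove the conditioning:

$$\mathbb E|T_{\rm good}|\le\frac{400Ks_*}{\epsilon\tau^3}.$$

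By Markov's inequality, $|T_{\rm good}|\le k/2$ except with probability $Cs_*n^3/(\epsilon k)^4$. On this event RAP records a good set. Step 4 then gives a residual of at most $(1+\epsilon)^2\|e\|_2\le(1+3\epsilon)\|e\|_2$. □

Complex coefficients enter through the area bound $d^2$ in Lemma III.3. On the real line, the exponent $1/3$ would become $-1/3$, and shrinking the set would no longer pay for the immediate cost.

## IV. Consequences for the Phase Diagram

Let $A=PD$, where $D$ is any fixed dictionary with $n$ atoms. The matrix $P$ has $2\le m\le n$ rows and i.i.d. $N(0,1/m)$ entries, independent of the coefficients. We use the following fact, valid for any $A$. Almost surely, for every $J$,

$$Ax^\star\in\operatorname{span}A_J\quad\Longrightarrow\quad\operatorname{span}A_S\subseteq\operatorname{span}A_J. \tag{10}$$

Indeed, the exceptional coefficient vectors lie in finitely many proper subspaces of $\mathbb C^S$.

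**Corollary IV.1.** *Let $S$ be any support of size $s$, and let $x^\star$ follow (2) with $\mu=0$. Run RAP with $\epsilon=1$.*

*(a) If $e=0$ and $k=m-1$, then $D\hat x=Dx^\star$ with probability at least $1-C\rho/\delta^3$.*

*(b) If $e$ is independent of $\xi$ as in (2), and $k=\lfloor cm/\log(2/\delta)\rfloor\ge s$, then $\|D\hat x-Dx^\star\|_2\le10\|e\|_2$ with probability at least $1-C\rho\log^4(2/\delta)/\delta^3-2\exp(-cm)$.*

*Proof.* (a) By Theorem III.1, $A\hat x=y$ with the stated probability. Let $J$ be the support of $\hat x$, so $|J|<m$. Almost surely $P$ is injective on the span of any $m$ atoms of $D$. Applying this to $J\cup\{i\}$ for each $i\in S$, we see from (10) that $\operatorname{span}D_S\subseteq\operatorname{span}D_J$. Injectivity on $\operatorname{span}D_J$ gives $D\hat x=Dx^\star$.

(b) By the standard concentration and covering bound [21], with probability $1-2\exp(-cm)$ we have $\|Pu\|_2\ge\|u\|_2/2$ on the span of every $2k$ atoms of $D$. Theorem III.1 gives $\|A(\hat x-x^\star)\|_2\le5\|e\|_2$. □

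The proof of (a) also gives $\hat x=x^\star$ for any fixed $A$ in which every $m$ columns are independent. We now extend the region of recovery to the whole diagram, using a bounded number of snapshots.

**Theorem IV.2.** *For every $\epsilon\in(0,1)$ there are an integer $r(\epsilon)$ and an algorithm with the following property. Let $A$ be any matrix and let $S$ be any set with $|S|\le s$. The algorithm receives $A$, $s$ and $r(\epsilon)$ noiseless snapshots $Ax^{(l)}$, where the $x^{(l)}$ are supported on $S$ and have i.i.d. standard complex Gaussian entries there. With probability at least $1/2$ it returns a set $J$ with*

$$|J|\le s+\epsilon n,\qquad\operatorname{span}A_S\subseteq\operatorname{span}A_J.$$

*For fixed $\epsilon$, its expected running time is polynomial in $m,n,\log\kappa$.*

We may assume that $n$ is large in terms of $\epsilon$. Otherwise we take $n$ snapshots, which span $\operatorname{span}A_S$ almost surely.

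The algorithm repeatedly prunes a candidate set $U$. A few true atoms are discarded by mistake, and after whitening their contributions may be arbitrarily large. RAP removes those contributions.

**Lemma IV.3.** *For $\epsilon,\alpha\in(0,1)$ there are $r$ and $\alpha'>0$ such that the following holds for large $n$. Given $U$ with $\operatorname{rank}A_U\ge s+\epsilon n$, and $r$ fresh snapshots, one can compute $R\subseteq U$ with $|R|\ge\epsilon n/2$. If $|S\setminus U|\le\alpha'n$, then $|R\cap S|\le\alpha n$ with probability at least $1-\alpha$.*

*Proof.* Multiply the system by an invertible matrix so that $\sum_{j\in U}a_ja_j^*$ becomes an orthogonal projection $\Pi_U$. This can be done while increasing $\kappa$ by at most a factor polynomial in $n$ and $\kappa$. Each snapshot has the form $y=Ax_{S\setminus U}+z$. The vector $z$ is Gaussian, independent of $x_{S\setminus U}$, with covariance

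$$\Sigma=\sum_{i\in S\cap U}a_ia_i^*\preceq\Pi_U,\qquad\operatorname{rank}\Sigma\le s.$$

*Removing the discarded atoms.* Let $\theta$ be small and $\alpha'\le\theta$. Run RAP on each snapshot with accuracy $\theta$ and budget $\lceil\theta n\rceil$, regarding $z$ as the noise. Write the residual as $\hat z=z+w$. By Theorem III.1, with probability at least $1-Cr\alpha'/\theta^8$ every run satisfies

$$\|z+w\|_2^2\le(1+15\theta)\|z\|_2^2.$$

Call this event $\mathcal E$. The vector $w$ lies in the span of at most $3\theta n$ atoms. Let $Z$ be the largest norm of the projection of $z$ on such a span. On $\mathcal E$, expanding the square gives

$$\|w\|_2^2\le30\theta\|z\|_2^2+4Z^2.$$

For a projection $E$ of rank $h$ we have $\mathbb E\exp(\|Ez\|_2^2/2)\le2^h$. Summing over the spans and using Jensen's inequality gives $\mathbb EZ^2\le C\theta\log(1/\theta)n$. Also $\mathbb E\|z\|_2^2\le n$. Thus

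$$\mathbb E[\|w\|_2^2\mathbf 1_{\mathcal E}]\le\omega^2n,\qquad\omega^2=C\theta\log(1/\theta).$$

*Fitting the covariance.* Let $\hat\Sigma$ and $\Sigma_0$ be the averages of $\hat z\hat z^*$ and $zz^*$ over the snapshots. Let $\tilde\Sigma$ be the point nearest to $\hat\Sigma$, in Frobenius norm, in the convex set

$$\Big\{\sum_{j\in U}u_ja_ja_j^*:0\le u_j\le1\Big\}.$$

This set contains $\Sigma$. The error $\Delta=\tilde\Sigma-\Sigma$ has spectral norm at most 1 and Frobenius norm at most $\sqrt n$. It lies in the real span $\mathcal H$ of the matrices $a_ja_j^*$, which has dimension at most $n$. With $\|\cdot\|_*$ the nuclear norm,

$$\|\Delta\|_F^2\le2\langle\hat\Sigma-\Sigma,\Delta\rangle\le2\|\hat\Sigma-\Sigma_0\|_*+2\sqrt n\,\|\operatorname{proj}_{\mathcal H}(\Sigma_0-\Sigma)\|_F.$$

For Hermitian $B$ with $\|B\|_F=1$, we have $\operatorname{Var}(z^*Bz)=\operatorname{tr}(B\Sigma B\Sigma)\le1$. The last Frobenius norm therefore has mean square at most $n/r$. Also $\|\hat z\hat z^*-zz^*\|_*\le2\|z\|_2\|w\|_2+\|w\|_2^2$. Together these give

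$$\mathbb E[\|\Delta\|_F^2\mathbf 1_{\mathcal E}]\le(4\omega+2\omega^2+2r^{-1/2})\,n. \tag{11}$$

*Pruning.* Put $h=\lceil\epsilon n\rceil$. Within the range of $\Pi_U$, let $E$ project on eigenvectors of $\tilde\Sigma$ for its $h$ smallest eigenvalues. Define

$$R=\{j\in U:\|Ea_j\|_2^2\ge\epsilon/2\}.$$

The numbers $\|Ea_j\|_2^2$, $j\in U$, are at most 1 and sum to $h$. Hence $|R|\ge\epsilon n/2$.

By the rank assumption, there is a projection $E_0\preceq\Pi_U$ of rank $h$ with $E_0\Sigma=0$. Since $\operatorname{tr}(E\tilde\Sigma)\le\operatorname{tr}(E_0\tilde\Sigma)$,

$$\frac\epsilon2|R\cap S|\le\operatorname{tr}(E\Sigma)\le\operatorname{tr}((E_0-E)\Delta)\le2\sqrt n\,\|\Delta\|_F.$$

Choose $\theta$ small and $r$ large, and then $\alpha'$ small. The claim follows from (11) and Markov's inequality. The minimizations defining $\tilde\Sigma$ and $E$ are needed only to constant additive accuracy, so they take polynomial time. □

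*Proof of Theorem IV.2.* Start with $U=\{1,\dots,n\}$. While $\operatorname{rank}A_U\ge s+\epsilon n/2$, apply Lemma IV.3 with parameter $\epsilon/2$ and remove $R$ from $U$. There are at most $N=\lceil4/\epsilon\rceil$ rounds.

We choose the tolerances backwards. Put $\alpha_N=c\epsilon^4$. Round $l$ uses $\alpha=\alpha_l/2$, and we let $\alpha_{l-1}$ be the smaller of $\alpha_l/2$ and the resulting $\alpha'$. By induction, $|S\setminus U|\le\alpha_ln$ after each round $l$, except with total probability at most $\sum_l\alpha_l/2\le\alpha_N$.

At the end, project a fresh snapshot and all atoms on $(\operatorname{span}A_U)^\perp$. Run RAP there with accuracy 1 and budget $\lfloor\epsilon n/2\rfloor$. It fits the projected snapshot exactly, except with probability $C\alpha_N/\epsilon^4$. Let $J$ consist of its support together with a basis of $A_U$. Then $|J|\le s+\epsilon n$, and (10) gives the inclusion of spans. For small $c$, the total failure probability is below $1/2$. □

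**Corollary IV.4.** *For all $\delta,\rho,\eta\in(0,1)$ there is a number $r$, independent of $n$ and $D$, with the following property. Suppose $m\ge\delta n$ and $s\le\rho m$. Given $s$ and $r$ noiseless snapshots $PDx^{(l)}$ with a common support of size at most $s$ and i.i.d. standard Gaussian coefficients, real or complex, all the signals $Dx^{(l)}$ are recovered exactly with probability at least $1-\eta$. The expected time is polynomial in the input dimensions and $\log\kappa$.*

*Proof.* Real snapshots are paired into complex ones. Apply Theorem IV.2 with $\epsilon=(1-\rho)\delta/2$, so that $|J|<m$. By (10), success can be checked by testing whether a snapshot lies in $\operatorname{span}A_J$. So $\lceil\log_2(1/\eta)\rceil$ independent repetitions suffice. The signals are then recovered as in Corollary IV.1(a). □

The range of $\rho$ cannot be extended beyond 1. If more than $m$ independent atoms are active, even knowledge of the support does not determine the signals.

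## V. Conclusions

With independent random complex coefficients as in (2), efficient recovery at linear sparsity requires no condition on the dictionary or the support. One noiseless circular Gaussian snapshot is recovered with probability 0.99 throughout the region $\rho\le c\delta^3$, and recovery is stable under independent noise in a slightly smaller region. A bounded number of noiseless standard Gaussian snapshots reaches any point with $\rho<1$.

These results have limits. We have not proved a linear-sparsity guarantee for a single real snapshot. For one complex snapshot, our bound on the failure probability at a fixed $(\delta,\rho)$ is a small constant, and does not tend to zero with $n$. The constants are large, especially $r(\epsilon)$, and we make no claim about practical performance.
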